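# A Short Proof of the Bahadur Representation and Weak Convergence in Functional Response Quantile Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhou et al. (2023) state a uniform Bahadur representation and a two-parameter Gaussian limit for the local linear estimator in functional response quantile regression. We derive both from one moment bound and one convexity lemma, without entropy calculations. We assume bounded covariates, a polynomially growing grid, and error laws that are free of the covariates, have a positive density, and satisfy a bivariate Hölder condition. The linear term converges weakly over the whole range of quantile levels on which these conditions hold. Under the original bandwidth conditions, the remainder is uniformly negligible outside margins of order $h^2$ at the ends of that range, where $h$ is the bandwidth. Examples show that the margins cannot be removed, and that the error in the bias must be written additively.

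*Key words and phrases:* Bahadur representation, Convexity, Functional data, Kolmogorov's criterion, Weak convergence.

## 1. Introduction

In many imaging studies, each subject contributes a curve, recorded on a common grid, and a few scalar covariates. To describe the conditional distribution of such curves, Zhou et al. (2023) extend the regression quantiles of Koenker and Bassett (1978) to the model

$$y_i(s)=x_i^{\mathrm T}\beta(s,\tau)+\eta_i(s,\tau)\qquad(i=1,\ldots,n),\tag{1.1}$$

where $s\in[0,1]$, $x_i\in\mathbb R^p$, and the conditional $\tau$th quantile of $\eta_i(s,\tau)$ is zero. Their main result, Theorem 1, linearizes the local linear estimator of $\beta$ uniformly in $(s,\tau)$ and identifies its Gaussian limit. The difficulty is that the score is discontinuous, the kernel changes with $n$, and the observations on each curve are dependent.

Related results rest on empirical process theory. Guerre and Sabbah (2012) treat local polynomial quantile estimators for independent observations, using a maximal inequality under bracketing entropy. Kuelbs and Zinn (2011) obtain limit theorems for the empirical quantiles of random curves, without covariates or smoothing. Closest to (1.1), Liu et al. (2020) study unsmoothed estimators at a fixed level. They use Vapnik–Chervonenkis theory for the Bahadur representation, and a separate tightness argument under a condition on the zero crossings of the paths. Zhou et al. (2023) also attribute their result to empirical process methods. Their proof is in an online supplement that we could not consult, so our comparison rests on that description and on the works above. We know of no other proof of their theorem.

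Our proof is simpler than these approaches in three ways. First, the kernel is absent from the probabilistic estimate. The local linear score is a weighted sum of ordinary quantile regression scores, so one modulus of continuity gives both the Bahadur remainder and tightness. Second, that modulus follows from Kolmogorov's criterion, because each coordinate of the score lies between two Lipschitz difference quotients. Third, one convexity lemma gives both the bias and the linearization. We need no preliminary rate of convergence, no expansion of the check loss, and no count of exactly fitted observations.

Several ingredients are borrowed. The convexity lemma is a subgradient form of Lemma 2 of Hjort and Pollard (1993); see also Jurečková (1977) and, for processes, Kato (2009). Applying Kolmogorov's criterion to an interpolated process goes back to Lamperti (1962); see also Hamadouche (2000). We center at the population minimizer, as do Guerre and Sabbah (2012). The fact that smoothing dense functional data leaves the root-$n$ limit unchanged is known for mean regression (Degras, 2011; Zhu et al., 2012).

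Read literally, the theorem of Zhou et al. (2023) needs three amendments. Its remainder is not uniform within $O(h^2)$ of $\tau=0$ and $\tau=1$, the error in its bias must be additive, and its boundary bias constant contains a misprint. Section 3 explains how we read its conditions, states the theorem in amended form, and shows why each amendment is necessary.

## 2. Estimation procedure

### 2.1 Assumptions

The pairs $(x_i,y_i)$ are independent copies of $(x,y)$. All curves are observed on a grid $\mathcal S=\{s_1<\cdots<s_m\}\subset[0,1]$ with design density $\pi$. The quantile level ranges over an interval $\mathcal T=(\tau_0,\tau_1)\subseteq(0,1)$, and we put $\mathcal U=[0,1]\times\mathcal T$. The setting of Zhou et al. (2023) is $\mathcal T=(0,1)$. A smaller interval accommodates errors with unbounded support.

### 2.2 Quantile regression estimation

For a kernel $K$, a bandwidth $h$ and a location $s$, let

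$$u_j=\frac{s_j-s}{h},\qquad z_j=(1,u_j)^{\mathrm T},\qquad D_j=z_j\otimes I_p,\qquad w_j=\frac{K(u_j)}{mh\,\pi(s)}.$$

With $\rho_\tau(v)=v\{\tau-I(v<0)\}$, let $\hat b$ be any minimizer over $\mathbb R^{2p}$ of

$$\hat Q(b)=\sum_{j=1}^m w_j\,\frac1n\sum_{i=1}^n\rho_\tau\{y_i(s_j)-x_i^{\mathrm T}D_j^{\mathrm T}b\}.\tag{2.1}$$

The estimator is $\hat\beta(s,\tau)=(I_p,0)\hat b$. It does not depend on the normalization of the weights.

## 3. Theoretical properties

Dots denote derivatives in $s$, and $C$ denotes a constant that may change from line to line. Define $\mu_r(K)=\int u^rK(u)\,du$ and

$$\mu_r=\int_{-s/h}^{(1-s)/h}u^rK(u)\,du,\qquad \Phi=\begin{pmatrix}\mu_0&\mu_1\\ \mu_1&\mu_2\end{pmatrix},\qquad \tilde\mu=\frac{\mu_2^2-\mu_1\mu_3}{\mu_0\mu_2-\mu_1^2}.$$

The following conditions are numbered to match (C1)–(C7) of Zhou et al. (2023).

(A1). Given $x$, the distribution functions $F_\eta(a,s;\tau)$ of $\eta(s,\tau)$ and $F_\eta(a,a',s,t;\tau,\iota)$ of $\{\eta(s,\tau),\eta(t,\iota)\}$ do not depend on $x$, and $F_\eta(0,s;\tau)=\tau$.

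(A2). The density $\pi$ is positive and continuous on $[0,1]$, and $\int_0^{s_j}\pi(t)\,dt=j/m$.

(A3). (i) The function $F_\eta(\cdot,s;\tau)$ is Lipschitz, uniformly over $\mathcal U$. Its derivative at zero, $f(s,\tau)$, exists, is bounded away from zero, and is uniformly continuous on $\mathcal U$. (ii) For some $\tau_*\in\mathcal T$ and $\alpha\in(0,1]$, uniformly for $a$ in any bounded set,

$$\mathrm{pr}\{\eta(s,\tau_*)\le a<\eta(t,\tau_*)\}\le C|s-t|^\alpha\qquad(s,t\in[0,1]).$$

(A4). The derivative $\ddot\beta$ is bounded and uniformly continuous on $\mathcal U$.

(A5). The covariate $x$ is bounded, and $\Omega_x=E(xx^{\mathrm T})$ is positive definite.

(A6). The kernel $K$ is a symmetric Lipschitz density supported on $[-1,1]$, and $\det\Phi$ is bounded away from zero for $s\in[0,1]$ and $0<h\le h_0$.

(A7). As $n\to\infty$, we have $h\to0$, $mh\to\infty$, and $m=O(n^\kappa)$ for some $\kappa\ge1$.

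**Remark 1.** With $\mathcal T=(0,1)$, these conditions follow from (C1)–(C7), read as follows.

- The condition $\|x_i\|<\infty$ means that $x$ is bounded. The density is bounded below on its support, and the smoothness bounds are uniform.
- The functions $F_\eta$, written there without an argument $x$, are the conditional laws. This is what makes the Hessian factor as $f\,\Omega_x$ in the original statement.
- The joint distribution function is smooth up to the diagonal $s=t$. The probability in (A3)(ii) equals $F_\eta(a,a,s,s;\tau_*,\tau_*)-F_\eta(a,a,s,t;\tau_*,\tau_*)$, so we may take $\alpha=1$.

A condition at the diagonal is unavoidable. If the errors at distinct locations were independent given $x$, then (3.1) below would have variance $O\{(mh)^{-1}\}$, and could not have the stated limit.

**Remark 2.** Fix a sequence $\delta_n\to0$ such that $\delta_n\ge h^2$ and $\sqrt n\,\delta_n\to\infty$. The original condition (C7) requires $m=O(nh^3)$. It implies (A7) and $nh^4=(mh)(nh^3/m)\to\infty$, so it allows $\delta_n=h^2$. Condition (A7) also allows undersmoothing, which (C7) excludes.

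The linear term in Theorem 1 of Zhou et al. (2023) is

$$L_n(s,\tau)=\frac{(I_p,0)(\Phi^{-1}\otimes\Omega_x^{-1})}{f(s,\tau)}\,\frac1{\sqrt n}\sum_{i=1}^n\sum_{j=1}^m w_j(z_j\otimes x_i)\,[\tau-I\{\eta_i(s_j,\tau)\le0\}].\tag{3.1}$$

The proofs of the following results are given in the Supplementary Material below.

**Theorem 1.** *Suppose that (A1)–(A7) hold. There is a constant $M$ such that the following results hold, with $\mathcal T_n=[\tau_0+M\delta_n,\tau_1-M\delta_n]$ and $\mathcal U_n=[0,1]\times\mathcal T_n$.*

*(a) (Uniform Bahadur representation) There is a nonrandom function $B_n$ such that, uniformly on $\mathcal U_n$,*

$$\sqrt n\,(\hat\beta-\beta-B_n)=L_n+o_p(1),\qquad B_n=\tfrac12h^2\tilde\mu\,\ddot\beta+o(h^2).$$

*(b) (Weak convergence) In $\ell^\infty(\mathcal U)^p$, the process $L_n$ converges weakly to a centered Gaussian process $\mathbb G$ with uniformly continuous paths and covariance*

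$$E\{\mathbb G(s,\tau)\mathbb G^{\mathrm T}(t,\iota)\}=\frac{F_\eta(0,0,s,t;\tau,\iota)-\tau\iota}{f(s,\tau)f(t,\iota)}\,\Omega_x^{-1}.\tag{3.2}$$

*So does $\sqrt n(\hat\beta-\beta-B_n)$, if each level outside $\mathcal T_n$ is replaced by the nearest level in $\mathcal T_n$.*

The original statement is an exact identity, with the remainder placed inside the bias. It follows at once.

**Corollary 1.** *Suppose that (A1)–(A7) hold and $m=O(nh^3)$, and take $\delta_n=h^2$. Then, on all of $\mathcal U$,*

$$\sqrt n\left[\hat\beta-\beta-\tfrac12h^2\{\tilde\mu\,\ddot\beta+r_n\}\right]=L_n,\tag{3.3}$$

*where $r_n(s,\tau)=o_p(1)$ at every point of $\mathcal U$, and uniformly on $\mathcal U_n$. The left side of (3.3) converges weakly to $\mathbb G$ in $\ell^\infty(\mathcal U)^p$.*

**Remark 3.** The sandwich covariance of Zhou et al. (2023) equals (3.2), including at the boundary. Indeed, $(1,0)\Phi^{-1}(\mu_0,\mu_1)^{\mathrm T}=1$, and $F_\eta(0,0,s,s;\tau,\iota)=\tau\wedge\iota$ because the two events are nested given $x$. Their $\tilde\mu$ has $\mu_0\mu_3$ in place of $\mu_1\mu_3$. The two versions agree for $h\le s\le1-h$, and Step 2 of the proof gives the correct value elsewhere.

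The original bias is written as $\frac12h^2\tilde\mu\ddot\beta\{1+o_p(1)\}$. Coordinatewise, this is equivalent to (3.3) wherever $\tilde\mu\ddot\beta$ is bounded away from zero. The next result shows that the margins are needed, and that the multiplicative form can fail elsewhere.

**Proposition 1.** *Let $p=1$, $x=1$, $\pi=1$ and $\mathcal T=(0,1)$. Let $y(s)=(s-\frac12)^k+U$, where $U$ is uniform on $(0,1)$ and $k\in\{2,4\}$, so that (A1)–(A5) hold. Assume (A6), (A7), $K(0)>0$ and $m=O(nh^3)$.*

*(a) If $k=2$, there is a $c_0>0$ such that $\mathrm{pr}\{r_n(\frac12,\tau_n)\le-\mu_2(K)/2\}\to1$ whenever $0<\tau_n\le c_0h^2$.*

*(b) If $k=4$, $h=n^{-1/10}$ and $m=\lceil n^{1/2}\rceil$, then at $s=\tau=\frac12$ we have $\ddot\beta=0$, but $\sqrt n(\hat\beta-\beta)\to\infty$ in probability.*

## 4. Discussion

The dependence within a curve enters the proof only through the bound (A3)(ii) and the covariance (3.2). No regularity of the sample paths is needed. A second-moment bound with any positive Hölder exponent suffices because the summands are bounded and the grid grows polynomially.

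We have not treated unbounded covariates, data-driven bandwidths, or the testing and bootstrap results of Zhou et al. (2023). Independent measurement errors at the grid points are excluded by (A3)(ii). As Remark 1 shows, they call for a different statement.

## Supplementary Material

### S1. Standard results

For a function $\xi$ of $(x,y)$, write $\nu_n\xi=n^{-1/2}\sum_{i=1}^n\{\xi(x_i,y_i)-E\xi\}$, and let $\|\cdot\|_q$ be the $L^q$ norm. Probabilities are outer probabilities where necessary. Besides the multivariate central limit theorem, we use three classical results.

*Rosenthal's inequality* (Rosenthal, 1970). For $q\ge2$, we have $E|\nu_n\xi|^q\le C_q\{(\mathrm{var}\,\xi)^{q/2}+n^{1-q/2}E|\xi-E\xi|^q\}$. If $|\xi|\le\Lambda$, then $E|\xi-E\xi|^q\le(2\Lambda)^{q-2}\,\mathrm{var}\,\xi$, so

$$\|\nu_n\xi\|_q\le C_q\big(\|\xi\|_2+n^{-1/2}\Lambda\big).\tag{S.1}$$

*Kolmogorov's criterion* (Revuz and Yor, 1999, Theorem I.2.1 and its proof). Let $X$ be a continuous random field on a compact box in $\mathbb R^k$. Suppose that $\|X(\theta)-X(\theta')\|_q\le C\|\theta-\theta'\|^{2\zeta}$, with $q\zeta>k$. Then the $\zeta$-Hölder constant of $X$ has an $L^q$ norm bounded in terms of $C$, $q$, $\zeta$ and the box only.

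*Weak convergence* (van der Vaart and Wellner, 1996, Section 1.5). Suppose that bounded processes on a totally bounded metric space are asymptotically uniformly equicontinuous in probability, and that their finite-dimensional distributions converge. Then they converge weakly in $\ell^\infty$ to a tight limit with uniformly continuous paths.

### S2. Two lemmas

Define $Z_n(t,d)=\nu_n[xI\{y(t)\le x^{\mathrm T}d\}]$. This process involves neither the kernel nor the quantile level.

**Lemma 1.** *Suppose that (A1)–(A7) hold, and let $\mathcal D\subset\mathbb R^p$ be bounded. There are $\zeta>0$ and $R_n=O_p(1)$ such that, for all $t,t'\in\mathcal S$ and $d,d'\in\mathcal D$,*

$$\|Z_n(t,d)\|\le R_n,\qquad\|Z_n(t,d)-Z_n(t',d')\|\le R_n\big(|t-t'|+\|d-d'\|+n^{-1}\big)^\zeta.$$

*Proof.* It suffices to treat one coordinate, $\phi(t,d)=(x^{\mathrm T}e)I\{y(t)\le x^{\mathrm T}d\}$, where $e$ is a coordinate vector. Put $\varrho=|t-t'|+\|d-d'\|$.

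Given $x$, the indicator in $\phi(t,d)$ is $I\{\eta(t,\tau_*)\le a\}$, where $a=x^{\mathrm T}\{d-\beta(t,\tau_*)\}$ is Lipschitz in $(t,d)$. We change the location using (A3)(ii), and then the threshold using (A3)(i). For all $t,t'\in[0,1]$ and $d,d'$ in a bounded set, this gives

$$E|\phi(t,d)-\phi(t',d')|\le C\big(|t-t'|^\alpha+\|d-d'\|\big).\tag{S.2}$$

For $t\in\mathcal S$, define the difference quotient

$$g(t,d)=\int_0^1\phi(t,d+ve/n)\,dv=n\Big[\{x^{\mathrm T}(d+e/n)-y(t)\}_+-\{x^{\mathrm T}d-y(t)\}_+\Big].$$

Extend $g$ to $t\in[0,1]$ by linear interpolation, keeping it constant on $[0,s_1]$. Let $d$ range over a cube containing the unit neighborhood of $\mathcal D$. The increment $\xi=g(t,d)-g(t',d')$ satisfies

$$|\xi|\le C\min(1,n^\kappa\varrho),\qquad\|\xi\|_2\le C\varrho^{\alpha/2}.$$

The first bound holds because $g$ is bounded, is $Cn$-Lipschitz in $d$, and has knots at least $1/(m\sup\pi)$ apart. The second follows from (S.2) and boundedness when $t,t'\in\mathcal S$. Interpolation preserves it up to a constant: it holds within each cell by linearity, and a general increment in $t$ splits into two partial cells and an increment between knots.

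Since $\min(1,n^\kappa\varrho)\le n^{1/2}\varrho^{1/(2\kappa)}$, inequality (S.1) gives

$$\|\nu_n\xi\|_q\le C_q\,\varrho^{2\zeta},\qquad\zeta=\tfrac14\min(\alpha,1/\kappa),$$

for every $q\ge2$, uniformly in $n$. Take $q>(p+1)/\zeta$. By Kolmogorov's criterion, the $\zeta$-Hölder constant of $\nu_ng$ is $O_p(1)$. So is its supremum, because its variance at any one point is bounded.

Finally, $v\mapsto\phi(t,d+ve)$ is nondecreasing, whatever the sign of $x^{\mathrm T}e$. Hence $g(t,d-e/n)\le\phi(t,d)\le g(t,d)$ for $t\in\mathcal S$. By (S.2), the three expectations differ by at most $C/n$. Therefore

$$\nu_ng(t,d-e/n)-Cn^{-1/2}\le\nu_n\phi(t,d)\le\nu_ng(t,d)+Cn^{-1/2}.$$

Thus $\nu_n\phi-\nu_ng=O_p(n^{-\zeta})$ uniformly on $\mathcal S\times\mathcal D$, and both assertions follow. ∎

**Lemma 2.** *Let $Q$ be a finite convex function on $\mathbb R^k$, and let $\Psi(b)$ be a subgradient at $b$. Let $H$ be symmetric, with eigenvalues at least $\lambda>0$. Suppose that, for some $b^\circ$ and $r>0$,*

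$$\|\Psi(b)-H(b-b^\circ)\|<\lambda r\quad\text{whenever}\quad\|b-b^\circ\|=r.$$

*Then $Q$ attains its minimum, and every minimizer is within $r$ of $b^\circ$.*

*Proof.* On the sphere, $\Psi(b)^{\mathrm T}(b-b^\circ)>0$. If $b'$ lies outside the ball, let $b$ be the point where the segment from $b^\circ$ to $b'$ meets the sphere. Then $Q(b')\ge Q(b)+\Psi(b)^{\mathrm T}(b'-b)>Q(b)$. Hence the minimum over the ball is global, and it is not attained outside the ball. ∎

### S3. Proof of Theorem 1 and Corollary 1

Sums over $j$ are restricted to $|u_j|\le1$. All order symbols are uniform in these $j$ and in $(s,\tau)$, which ranges over $\mathcal U_n$ in Steps 2 and 3 and over $\mathcal U$ otherwise.

**Step 1: Consequences of the conditions.** Each grid cell has $\pi$-mass $1/m$. For a function $\psi$, the average $m^{-1}\sum_j\psi(u_j)$ therefore differs from $\int_0^1\psi\{(t-s)/h\}\pi(t)\,dt$ by at most $1/m$ times the total variation of $\psi$. Take $\psi(u)=u^rK(u)$, divide by $h\pi(s)$, and use (A2) and $mh\to\infty$. This gives

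$$\sum_jw_ju_j^r=\mu_r+o(1)\qquad(r=0,\ldots,4).\tag{S.3}$$

By (A3), (A5) and (A6), the eigenvalues of $H=f(s,\tau)\,\Phi\otimes\Omega_x$ are bounded away from zero and infinity.

For $\tau,\iota\in\mathcal T$, we have $\eta(s,\tau)=\eta(s,\iota)+a^*$, where $a^*=x^{\mathrm T}\{\beta(s,\iota)-\beta(s,\tau)\}$. Conditioning on $x$ shows that $F_\eta(\cdot,s;\tau)$ takes the value $\iota$ at $a^*$, with derivative $f(s,\iota)>0$. Being monotone, it takes that value nowhere else. Consequently,

$$\partial_aF_\eta(a,s;\tau)=f\{s,F_\eta(a,s;\tau)\}\quad\text{whenever}\quad F_\eta(a,s;\tau)\in\mathcal T.\tag{S.4}$$

It follows that $|a^*|\le C|\iota-\tau|$ almost surely. Taking second moments and using (A5), we get $\|\beta(s,\iota)-\beta(s,\tau)\|\le C|\iota-\tau|$. As $\beta$ is also continuous in $s$, it is bounded and uniformly continuous on $\mathcal U$.

**Step 2: The bias.** A subgradient of (2.1) is

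$$\hat\Psi(b)=\sum_jw_jD_j\,\frac1n\sum_{i=1}^nx_i\big[I\{y_i(s_j)\le x_i^{\mathrm T}D_j^{\mathrm T}b\}-\tau\big].$$

Because the errors have no atoms, $\Psi=E\hat\Psi$ is the gradient of the convex function $Q(b)=E\{\hat Q(b)-\hat Q(0)\}$. Writing $\beta_j=\beta(s_j,\tau)$, we have

$$\Psi(b)=\sum_jw_jD_j\,E\Big(x\big[F_\eta\{x^{\mathrm T}(D_j^{\mathrm T}b-\beta_j),s_j;\tau\}-F_\eta(0,s_j;\tau)\big]\Big).$$

Define

$$b^0=\begin{pmatrix}\beta(s,\tau)\\ h\dot\beta(s,\tau)\end{pmatrix},\qquad c=\frac12\left\{\Phi^{-1}\begin{pmatrix}\mu_2\\ \mu_3\end{pmatrix}\right\}\otimes\ddot\beta(s,\tau).$$

Taylor's theorem gives $D_j^{\mathrm T}b^0-\beta_j=-\frac12h^2u_j^2\ddot\beta(s,\tau)+o(h^2)$. Let $\mathcal B$ be the ball about $b^0$ of radius $(2+\sup\|c\|)\delta_n$, where the supremum is over $\mathcal U$ and $h\le h_0$.

For $b\in\mathcal B$, we have $\|D_j^{\mathrm T}b-\beta_j\|\le C\delta_n$. The values of $F_\eta$ in $\Psi(b)$ are then within $C_1\delta_n$ of $\tau$, where $C_1$ does not depend on $M$. Choose $M>C_1$. For $\tau\in\mathcal T_n$, these values lie in $\mathcal T$, and by (S.4) the derivative of $F_\eta$ between any two of the arguments is $f(s,\tau)+o(1)$. The mean value theorem and (S.3) now yield

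$$\Psi(b^0)=-h^2Hc+o(h^2),\qquad\Psi(b)-\Psi(b')=H(b-b')+o(\|b-b'\|),\tag{S.5}$$

uniformly in $b,b'\in\mathcal B$.

For any fixed $\epsilon\in(0,1)$ and all large $n$, (S.5) lets us apply Lemma 2 to $Q$, with center $b^0+h^2c$ and radius $\epsilon h^2$. Thus $Q$ has a minimizer $b^*$, and

$$b^*=b^0+h^2c+o(h^2),\qquad\Psi(b^*)=0.$$

Put $B_n=(I_p,0)(b^*-b^0)$. Since $(1,0)\Phi^{-1}(\mu_2,\mu_3)^{\mathrm T}=\tilde\mu$, we obtain $B_n=\frac12h^2\tilde\mu\ddot\beta+o(h^2)$.

**Step 3: The representation.** Define

$$W_n(t,\tau)=\frac1{\sqrt n}\sum_{i=1}^nx_i[\tau-I\{\eta_i(t,\tau)\le0\}]=\tau\,\nu_nx-Z_n\{t,\beta(t,\tau)\},$$

and $S_n=\sum_jw_jD_jW_n(s_j,\tau)$. Then $L_n=(I_p,0)H^{-1}S_n$. By Lemma 1, $S_n=O_p(1)$ and, uniformly in $b\in\mathcal B$,

$$\sqrt n\{\hat\Psi(b)-\Psi(b)\}+S_n=\sum_jw_jD_j\{Z_n(s_j,D_j^{\mathrm T}b)-Z_n(s_j,\beta_j)\}=o_p(1).\tag{S.6}$$

Fix $\epsilon>0$, and consider the sphere of radius $\epsilon n^{-1/2}$ about $b^\circ=b^*+n^{-1/2}H^{-1}S_n$. Its points satisfy $b-b^*=O_p(n^{-1/2})=o_p(\delta_n)$. With probability tending to one, they therefore lie in $\mathcal B$ for all $(s,\tau)\in\mathcal U_n$. On this sphere, (S.5), (S.6) and $\Psi(b^*)=0$ give

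$$\hat\Psi(b)=H(b-b^*)-n^{-1/2}S_n+o_p(n^{-1/2})=H(b-b^\circ)+o_p(n^{-1/2}).$$

By Lemma 2, with probability tending to one, $\|\hat b-b^\circ\|\le\epsilon n^{-1/2}$ throughout $\mathcal U_n$. Taking the first $p$ coordinates proves (a).

**Step 4: The limit.** Let $\bar s$ be a grid point nearest to $s$, so that $|\bar s-s|\le C/m$. By Lemma 1 and the uniform continuity of $\beta$, the process $(s,\tau)\mapsto W_n(\bar s,\tau)$ is uniformly $O_p(1)$ and asymptotically uniformly equicontinuous on $\mathcal U$.

By (S.2), $W_n(\bar s,\tau)-W_n(s,\tau)\to0$ in $L^2$ at each point. Moreover, $W_n(s,\tau)$ is a normalized sum of independent, identically distributed, bounded and centered vectors. The finite-dimensional limits are therefore Gaussian, with covariance $\{F_\eta(0,0,s,t;\tau,\iota)-\tau\iota\}\Omega_x$ by (A1). Hence $W_n(\bar s,\tau)$ converges weakly to a uniformly continuous Gaussian process $W$ with this covariance.

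The numbers $\ell_j=w_j(1,0)\Phi^{-1}z_j$ satisfy $\sum_j\ell_j=1+o(1)$ and $\sum_j|\ell_j|\le C$, by (S.3). They vanish when $|s_j-s|>h$. By equicontinuity,

$$L_n(s,\tau)=\frac{\Omega_x^{-1}}{f(s,\tau)}\sum_j\ell_jW_n(s_j,\tau)=\frac{\Omega_x^{-1}}{f(s,\tau)}W_n(\bar s,\tau)+o_p(1).$$

Thus $L_n$ converges weakly to $\mathbb G=f^{-1}\Omega_x^{-1}W$, which has covariance (3.2). Moving $\tau$ by at most $M\delta_n$ changes $L_n$ by $o_p(1)$, so the last assertion of (b) follows from (a). ∎

For Corollary 1, define $r_n$ by (3.3). Part (a) gives $r_n=o(1)+o_p\{(nh^4)^{-1/2}\}=o_p(1)$ uniformly on $\mathcal U_n$, and every point of $\mathcal U$ eventually belongs to $\mathcal U_n$. The weak convergence is that of $L_n$. ∎

### S4. Proof of Proposition 1

Here $\beta(s,\tau)=(s-\frac12)^k+\tau$ and $f=1$. We work at $s=\frac12$, where $y_i(s_j)=h^ku_j^k+U_i$.

(a) Put $\theta=\mu_2(K)/4$ and $c_0=\frac12\theta\int_0^{\sqrt\theta}K(u)\,du>0$, and define

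$$N_\pm=\sum_{j:\,0\le\pm u_j\le\sqrt\theta}w_j\,\frac1n\sum_{i=1}^nI(U_i<\theta h^2).$$

By the Riemann sum bound in Step 1, each of $N_\pm$ has mean $\{2c_0+o(1)\}h^2$. Each has standard deviation $O(n^{-1/2})=o(h^2)$.

The left derivative of $\hat Q$ in $b_1$ is nonpositive at $\hat b$. Thus the observations strictly below the fitted line, each weighted by $w_j/n$, have total weight at most $\tau_n\sum_jw_j\le\{c_0+o(1)\}h^2$.

If $\hat b_1\ge2\theta h^2$, choose the side on which $u_j\hat b_2\ge0$. Every observation counted by the corresponding $N_\pm$ then lies strictly below the line, so $\min(N_+,N_-)\le\{c_0+o(1)\}h^2$. This event has probability tending to zero. Hence $\hat\beta<\mu_2(K)h^2/2$ with probability tending to one.

Since $\beta>0$, $\ddot\beta=2$, $L_n=O_p(1)$ and $nh^4\to\infty$, we conclude that

$$r_n=2h^{-2}(\hat\beta-\beta-n^{-1/2}L_n)-2\mu_2(K)\le-\mu_2(K)+o_p(1).$$

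(b) On $\mathcal B$, we have exactly $\Psi(b)=\sum_jw_jz_j(z_j^{\mathrm T}b-\frac12-h^4u_j^4)$. Solving $\Psi(b^*)=0$ and using (S.3) gives $B_n=h^4\{\mu_4(K)+o(1)\}$. By Theorem 1, $\sqrt n(\hat\beta-\beta)=n^{1/10}\{\mu_4(K)+o(1)\}+O_p(1)$. ∎
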